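# Minimax Limits for Controlled Direct Effects without a Mediator or Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This letter asks how well a controlled direct effect can be estimated when it is constant across the $d$ values of a pretreatment confounder, but neither the mediator nor the outcome is modeled. We assume a bounded outcome, positivity for a discrete treatment and mediator, and a posttreatment confounder with a fixed number $L\ge2$ of levels. We determine the minimax rate up to constants for $d\le\sqrt n$ and for $d\ge n^{1/2+\delta}$, with any fixed $\delta>0$, and up to a factor $n^{o(1)}$ in between. For $d\asymp n$ the root mean squared error is of order $n^{-1/(2L)}$, even if treatment is randomized. It is of order $n^{-1/2}$ if the $L$ levels have conditional probabilities bounded away from zero.

## 1 Introduction

The controlled direct effect (CDE) compares two treatments while holding a mediator at the same value for everyone (Pearl, 2001). It remains identified when treatment affects a confounder of the mediator and the outcome (Robins, 1986). With many pretreatment confounders, however, identification does not guarantee accurate estimation, and some parts of the observed data law must be modeled (Robins and Ritov, 1997).

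Zhou (2020) organizes this choice around four nuisance functions: the treatment propensity score $\pi_a$, the mediator propensity score $\pi_m$, the outcome regression $\mu_y$, and the nested regression $\nu_y$, which is the mean potential outcome given the pretreatment confounders. Zhou's quadruply robust estimator is $\sqrt n$-consistent when the working models for any one of the pairs $(\mu_y,\pi_a)$, $(\mu_y,\nu_y)$, $(\pi_m,\pi_a)$, $(\pi_m,\nu_y)$ are correct. Related estimators for longitudinal data appear in Bang and Robins (2005), Rotnitzky et al. (2017), and Luedtke et al. (2017). Two of the six possible pairs are absent from this list. The pair $(\mu_y,\pi_m)$ contains a point-treatment problem with no model at all.[^1] The other is $(\nu_y,\pi_a)$. It describes an investigator who has randomized the treatment and will model the quantity of interest as a function of baseline covariates, but will not model anything conditional on the posttreatment confounder.

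Work on total effects suggests that such a model could be very useful. For a confounder with $d$ values, the minimax mean squared error for the average treatment effect is of order $1/n+d^2/(n\log n)^2$ when $d\lesssim n\log n$ (Zeng et al., 2024; Tan and Syrgkanis, 2026). Zeng et al. (2024), the closest precedent for this letter, show that it falls to $1/n+d/n^2$ when the effect is constant. Root-$n$ estimation is then possible up to $d\asymp n$, with no model for the propensity score or the baseline outcome.

This letter shows that a single discrete posttreatment confounder changes the answer. Under the usual positivity conditions, correct intercept-only models for $\nu_y$ and $\pi_a$ admit no uniformly $\sqrt n$-consistent estimator once $d\ge n^{1/2+\delta}$. In this sense the missing pair cannot be added to Zhou's list. The same holds for a constant CDE. Such models do permit consistent estimation, even with somewhat more confounder values than units, and we find the rate. Its exponent depends on the number of levels of the posttreatment confounder. The source of the difficulty is rare levels, which the usual positivity conditions allow, and we also determine how a lower bound on their probabilities improves the rate. To our knowledge, these rates and the estimator attaining them are new.

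[^1]: Let the mediator be an independent coin flip, and let the outcome equal a binary posttreatment confounder. Then $\mu_y$ and $\pi_m$ are known, and the mean potential outcome is the functional in Theorem 2 of Zeng et al. (2024). Its minimax mean squared error is at least of order $1/n+d^2/(n\log n)^2$ for $d\lesssim n\log n$.

## 2 Notation, Assumptions, and Submodels

We observe $n$ independent copies of $(X,A,Z,M,Y)$. The pretreatment confounder $X$ takes values in $\{1,\dots,d\}$, which we call strata. The posttreatment confounder $Z$ takes values in $\{1,\dots,L\}$, with $L\ge2$. The treatment $A$ and the mediator $M$ take values in finite sets $\mathcal A$ and $\mathcal M$, each with at least two elements, and $Y\in[0,1]$. Under consistency and sequential ignorability, $\mathbb E[Y(a,m)\mid x]$ equals

$$\nu_{am}(x)=\sum_z p(z\mid x,a)\,\mathbb E[Y\mid x,a,z,m],$$

which is Zhou's $\nu_y$. For fixed coefficients $c_{am}$, not all zero, the estimand is

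$$\theta=\mathbb E[\theta(X)],\qquad \theta(x)=\sum_{a,m}c_{am}\nu_{am}(x).$$

We make three assumptions.

1. Positivity: $p(a\mid x)\ge\epsilon$ and $p(m\mid x,a,z)\ge\epsilon$, for a fixed $0<\epsilon<1/\max(|\mathcal A|,|\mathcal M|)$.
2. Homogeneity: $\theta(x)$ does not depend on $x$.
3. Confounder floor: $p(z\mid x,a)\ge\zeta$, for a given $\zeta\in[0,1/(2L)]$ that may depend on $n$.

The main case is $\zeta=0$, in which assumption 3 is vacuous. Assumption 2 is an intercept-only working model, and Section 5 replaces it with a linear model. For the CDE it restricts only the difference of two nested regressions, in the spirit of the structural models of Goetgeluk et al. (2008). We study two submodels:

- $\mathcal P_\nu$, the laws satisfying assumptions 1–3;
- $\mathcal P_{\nu\pi}$, the laws in $\mathcal P_\nu$ for which $\pi_a=p(a\mid x)$ does not depend on $x$.

For either submodel, write $\mathcal R=\inf_{\hat\theta}\sup_P\mathbb E_P(\hat\theta-\theta)^2$.

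Let $J$ be the number of pairs $(a,m)$ with $c_{am}\ne0$, and let $I$ be the number of treatment levels among them. The $JL$ triples $(a,z,m)$ with $c_{am}\neq0$ are called *cells*. Two integers govern the results:

$$k=J(L-1),\qquad D=\begin{cases}JL+I&\text{in }\mathcal P_\nu,\\ JL+1&\text{in }\mathcal P_{\nu\pi}.\end{cases}$$

For the four estimands in Zhou (2020), their values are as follows.

| Estimand | $k$ | $D$ in $\mathcal P_\nu$ | $D$ in $\mathcal P_{\nu\pi}$ |
|---|---|---|---|
| Controlled response $\mathbb E[Y(a,m)]$ | $L-1$ | $L+1$ | $L+1$ |
| Controlled direct effect | $2L-2$ | $2L+2$ | $2L+1$ |
| Controlled mediator effect | $2L-2$ | $2L+1$ | $2L+1$ |
| Treatment-mediator interaction | $4L-4$ | $4L+2$ | $4L+1$ |

Define

$$N=n\min(1,n/d)^{D-1},\qquad \lambda=\max\{1,\min(n/d,\sqrt n)\},$$

$$\sigma=\min\Big\{1,\max\big(\lambda\zeta,\ (\lambda^2/N)^{1/(k+2)}\big)\Big\},\qquad \rho=\min\Big\{1,\frac1{N\sigma^k}\Big\}.\tag{1}$$

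When strata are equally likely, $N$ is the order of the expected number of units in strata of size at least $D$, and $\lambda$ is the mean stratum size truncated to $[1,\sqrt n]$. In the hardest case, a rare level appears about $\sigma$ times in such a stratum. The rate of interest is $\rho$. For $\zeta=0$,

$$\rho=\begin{cases}1/n,& d\le\sqrt n,\\[2pt] (d^k/n^{k+1})^{2/(k+2)},&\sqrt n\le d\le n,\\[2pt] \min\{1,(d^{D-1}/n^D)^{2/(k+2)}\},& d\ge n.\end{cases}\tag{2}$$

For fixed $\zeta>0$,

$$\rho\asymp\min\{1,\ 1/n+d^{D-1}/n^D\}.\tag{3}$$

Unless stated otherwise, positive constants $c$ and $C$ depend only on $\epsilon$, $L$, $\mathcal A$, $\mathcal M$, and the $c_{am}$. They do not depend on $n$, $d$, or $\zeta$.

## 3 A Block Imputation Estimator

Consider the controlled response with binary $Z$. Within one stratum, let $p_z=\Pr[A=a,Z=z]$, $q_z=\Pr[A=a,Z=z,M=m]$, and $v_z=\mathbb E[Y\,\mathbb I(A=a,Z=z,M=m)]$. Clearing denominators in assumption 2 gives

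$$p_1v_1q_2+p_2v_2q_1-\theta(p_1+p_2)q_1q_2=0.\tag{4}$$

Three units from the stratum therefore yield an unbiased estimating equation that involves no nuisance function. In general $D$ units suffice. Such equations are a familiar response to incidental parameters (Neyman and Scott, 1948; Bonhomme, 2012). Equation (4), however, carries little information when one level of $Z$ is rare. We therefore also use groups of units in which some cells are empty, and discount them geometrically.

Set $s=\max\{1,\lfloor\lambda/(2D)\rfloor\}$ and $u=\lambda\sqrt\rho$, which lies in $(0,1]$. The procedure has four steps.

1. Within each stratum, group the units in order of appearance into blocks of size $sD$, and discard the remainder.
2. Use the last $s(D-JL)$ units of each block to estimate $p(z\mid x,a)$.
   - In $\mathcal P_\nu$, let $\hat p(z\mid a)$ be the proportion with $Z=z$ among those with $A=a$, or zero if there are none. Set $U=1$ if all $I$ relevant treatment levels appear, and $U=0$ otherwise.
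   - In $\mathcal P_{\nu\pi}$, let $\hat p(z\mid a)$ be the proportion with $(A,Z)=(a,z)$, divided by $\hat\pi_a=\max\{\epsilon,\mathbb P_n\mathbb I(A=a)\}$, where $\mathbb P_n$ is the full-sample average. Set $U=1$.
3. For $j=J,\dots,JL$, let $V_j$ indicate that the first $sj$ units of the block occupy at least $j$ cells. Let $\bar Y_j(a,z,m)$ be their mean outcome in cell $(a,z,m)$, or zero if it is empty. Put
$$\hat\theta_j=\sum_{a,z,m}c_{am}\,\hat p(z\mid a)\,\bar Y_j(a,z,m),\qquad W_j=u^{JL-j}\,U\,V_j.$$
4. Indexing blocks by $b$, compute
$$\hat\theta=\frac{\sum_b\sum_jW_{bj}\,\hat\theta_{bj}}{\sum_b\sum_jW_{bj}},\tag{5}$$
with $\hat\theta=0$ if the denominator is zero.

**Proposition 1.** *For all $n$, $d$, and $\zeta$, the estimator (5) satisfies $\mathbb E(\hat\theta-\theta)^2\le C\rho$ uniformly over the corresponding submodel, $\mathcal P_\nu$ or $\mathcal P_{\nu\pi}$.*

The bias of $\hat\theta_j$ comes from empty cells. By the missing mass argument of Good (1953), it is controlled by the probability of observing one more cell, that is, by $\Pr[V_{j+1}=1]$. With geometric weights, these biases add up to at most a multiple of $u/s$ times the expected total weight. The estimator thus does not need to know which levels are rare in which strata.

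## 4 Minimax Lower Bounds

The next result shows that the rate of Proposition 1 cannot be improved, apart from one narrow range.

**Proposition 2.** *In both $\mathcal P_\nu$ and $\mathcal P_{\nu\pi}$, and for all $n$, $d$, and $\zeta$:*

1. *$\mathcal R\ge c\min(1,1/N)$.*
2. *For every $\delta>0$ there is $c_\delta>0$ such that $\mathcal R\ge c_\delta\,\rho$, unless $\lambda^{-\delta}<\sigma<1$.*

The excluded range is empty when $d\ge n$. When $\zeta=0$, the two propositions show that (2) is the minimax rate for $d\le\sqrt n$ and for $d\ge n^{1/2+\delta}$, with any fixed $\delta>0$. When $\zeta>0$ is fixed, part 1 shows that (3) is the minimax rate for all $d$. Within the excluded range, part 1 gives $\mathcal R\ge c\lambda^{-\delta k}\rho$. The bounds therefore always agree up to a factor $n^{o(1)}$. We do not determine that factor, and the results for total effects suggest that logarithms enter near $d=\sqrt n$.

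For a constant CDE with a binary posttreatment confounder, the minimax root mean squared error in $\mathcal P_\nu$ has the following orders.

| Number of strata | $\zeta=0$ | Fixed $\zeta>0$ |
|---|---|---|
| $d\le\sqrt n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{1/2+\delta}\le d\le n$ | $d^{1/2}n^{-3/4}$ | $n^{-1/2}$ |
| $n\le d\le n^{6/5}$ | $d^{5/4}n^{-3/2}$ | $d^{5/2}n^{-3}$ |

For general $L$ and $d\asymp n$, it is $n^{-1/(2L)}$ when $\zeta=0$. For every estimand and every $\zeta$, uniformly consistent estimation is possible if and only if $d=o(n^{D/(D-1)})$. Randomizing treatment improves the order of the risk only when $d$ exceeds $n$. In fact, for $d\le n$ the laws that produce the slow rate can be taken to share one distribution of $(X,A,Z)$. Knowing that entire distribution would not remove the obstacle.

The idea of the lower bound is as follows. Let all but one level of $Z$ have a small probability $h$, so that there are $k$ rare cells. If the mediator probability in one of these cells were zero, its outcome mean could be changed without affecting the data, which would move $\theta$ by an amount of order $h$. Positivity rules this out. But the likelihood of a stratum is a polynomial in the mediator probabilities, and interpolation lets a mixture of positive laws imitate the forbidden one. The imitation fails, apart from a negligible remainder, only in strata containing at least $k$ units from rare levels. About $Nt^2(\lambda h)^k$ units of information are then available to detect a shift $t$, and setting $t\asymp h$ gives (2).

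Moment matching is a standard route to lower bounds (Lepski et al., 1999; Wu and Yang, 2016; Zeng et al., 2024). The additional requirement here is that every stratum must have exactly the same effect. Slow rates also arise from extreme weights and from nearly uninformative panel units (Khan and Tamer, 2010; Graham and Powell, 2012). In our construction, both propensity scores stay bounded away from zero.

## 5 Sibling Designs and Linear Working Models

Sibling comparisons adjust for family membership (Sjölander et al., 2022), so that the number of strata grows while their size stays fixed. The preceding arguments apply to this design as well.

**Proposition 3.** *Suppose that $r$ independent units are observed in each of $d$ strata, with $r$ fixed, and that the stratum laws satisfy the restrictions of $\mathcal P_\nu$ or $\mathcal P_{\nu\pi}$.*

1. *If $r<D$, there are two distributions over stratum laws that have different values of $\theta$ and generate the same distribution of the data.*
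2. *If $r\ge D$, the minimax mean squared error is of order $d^{-1}\max\{\zeta,d^{-1/(k+2)}\}^{-k}$, with constants that may depend on $r$.*

In $\mathcal P_\nu$ with binary $Z$, five siblings per family thus do not identify a constant CDE, whereas six do. Without a floor on the levels of $Z$, no fixed family size improves on the root mean squared error $d^{-1/4}$.

The rates also do not depend on the working model having only an intercept. We return to independent sampling of $n$ units.

**Proposition 4.** *Let $\phi:\{1,\dots,d\}\to[-1,1]^\ell$ be known, with first coordinate one. Replace assumption 2 by the conditions that $\theta(x)=\beta^\top\phi(x)$ for some $\beta$ and that $\mathbb E[\phi(X)\phi(X)^\top]$ has smallest eigenvalue at least $\gamma>0$. Suppose the uniform distribution of $X$ satisfies this eigenvalue condition. Then $\mathcal R\le C\rho$ and Proposition 2 continues to hold, with constants that may depend on $\ell$ and $\gamma$.*

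## A Proof of Proposition 1

The estimator is bounded by a constant and $\rho\ge1/n$, so we may assume $N\ge1$ and $n\ge4D$. Put $\sigma_0=(\lambda^2/N)^{1/(k+2)}$. Then $\sigma_0\le1$ and

$$\sigma=\max\{\sigma_0,\min(1,\lambda\zeta)\},\qquad \rho=\frac1{N\sigma^k},\qquad u^2=\frac{\sigma_0^{k+2}}{\sigma^k}.\tag{6}$$

In particular $u\le\sigma$, with equality if $\sigma=\sigma_0$. Also $\lambda/(4D)\le s\le\lambda$.

In $\mathcal P_{\nu\pi}$, replacing $\hat\pi_a$ by $\pi_a$ changes (5) by at most $C\max_a|\hat\pi_a-\pi_a|$, whose second moment is at most $C/n$. We therefore analyze the estimator that uses $\pi_a$. Given $X_1,\dots,X_n$, the blocks are then independent, and the units in a block are i.i.d.

**One block.** Fix a block in stratum $x$, and suppress $x$ in conditional probabilities. Define

$$T=\sum_jW_j,\qquad S=\sum_jW_j\{\hat\theta_j-\theta(x)\}.$$

We show that

$$\mathbb ET\ge c\sigma^k,\qquad |\mathbb ES|\le\frac{Cu}{s}\,\mathbb ET,\qquad \mathbb ES^2\le\frac Cs\,\mathbb ET.\tag{7}$$

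Let $\omega_j=\Pr[V_j=1]$, with $\omega_{JL+1}=0$. The two parts of the block are independent, so

$$\mathbb ET=\Pr[U=1]\sum_ju^{JL-j}\omega_j,\qquad \Pr[U=1]\ge\epsilon^I.$$

A cell $\kappa=(a,z,m)$ has probability $q_\kappa\ge\epsilon^2p(z\mid a)$. The first $J$ units take the $J$ relevant pairs $(a,m)$ with probability at least $\epsilon^{2J}$, so $\omega_J\ge c$.

To bound $\omega_{JL}$, assign a separate group of $s$ units to each cell. The group hits its cell with probability at least $\frac12\min(1,sq_\kappa)$. For each pair $(a,m)$, one level of $Z$ has probability at least $1/L$ and the others have probability at least $\zeta$. Hence $\omega_{JL}\ge c\min(1,s\zeta)^k$. It follows that $\mathbb ET\ge c\{u^k+\min(1,s\zeta)^k\}\ge c\sigma^k$.

Given $U=1$, the estimate $\hat p(z\mid a)$ is unbiased with variance at most $C/s$. In $\mathcal P_{\nu\pi}$ this is immediate. In $\mathcal P_\nu$, condition on the treatments and use $\mathbb E[1/(n_a+1)]\le1/(s\epsilon)$, where $n_a$ counts the units with $A=a$ in the second part of the block.

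Let $\mathbf n^{(i)}$ be the vector of cell counts among $i$ units, and let $\mathbf 1_\kappa$ be a unit vector. The multinomial formula gives, for any $0\le f\le1$,

$$q_\kappa\,\mathbb E\Big[\frac{f(\mathbf n^{(i)}+\mathbf 1_\kappa)}{n^{(i)}_\kappa+1}\Big]=\frac{\mathbb E[f(\mathbf n^{(i+1)})\,\mathbb I(n^{(i+1)}_\kappa\ge1)]}{i+1}\le\frac{\mathbb Ef(\mathbf n^{(i+1)})}{i+1}.\tag{8}$$

Take $i=sj$, and let $f$ indicate that at least $j+1$ cells are occupied. Since $sj+1\le s(j+1)$,

$$q_\kappa\Pr[V_j=1,\ n^{(sj)}_\kappa=0]\le\omega_{j+1}/s.$$

Given the cell labels, the mean outcome in a nonempty cell is unbiased. Thus

$$\big|\mathbb E[V_j\{\hat\theta_j-\theta(x)\}\mid U=1]\big|\le\sum_\kappa|c_{am}|\,p(z\mid a)\Pr[V_j=1,\ n^{(sj)}_\kappa=0]\le C\omega_{j+1}/s.$$

Multiplying by $\Pr[U=1]u^{JL-j}$ and summing over $j$ proves the second bound in (7).

Next let $f$ indicate that at least $j$ cells are occupied. If $sj+1$ units occupy at least $j$ cells, deleting one at random preserves this property with probability at least $1/(j+1)$. Hence $\mathbb Ef(\mathbf n^{(sj+1)})\le(j+1)\omega_j$, and (8) gives

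$$q_\kappa\,\mathbb E\big[V_j/(n_\kappa^{(sj)}+1)\big]\le C\omega_j/s.\tag{9}$$

With $\mu_\kappa$ the true cell mean, write

$$\hat\theta_j-\theta(x)=\sum_\kappa c_{am}\{\hat p(z\mid a)-p(z\mid a)\}\bar Y_j(\kappa)+\sum_\kappa c_{am}\,p(z\mid a)\{\bar Y_j(\kappa)-\mu_\kappa\}.$$

Given the labels, $\bar Y_j(\kappa)$ has mean squared error at most $2/(n_\kappa^{(sj)}+1)$. The variance bound for $\hat p$ and (9) therefore give

$$\mathbb E[V_j\{\hat\theta_j-\theta(x)\}^2\mid U=1]\le C\omega_j/s.$$

The sum $S$ has $k+1$ terms and $u\le1$, so the third bound in (7) follows.

**The number of blocks.** Let $B$ be the number of blocks. We claim that

$$\Pr[B<cN/\lambda]\le C/N.\tag{10}$$

If $\lambda\ge2D$, at most $dsD\le n/2$ units are discarded, so $B\ge n/\lambda=N/\lambda$.

Otherwise $s=1$ and $B=\sum_x\lfloor n_x/D\rfloor$, where $n_x\sim\mathrm{Bin}(n,f_x)$ and $f_x=\Pr[X=x]$. We have

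$$\mathbb E\lfloor n_x/D\rfloor\ge c\min\{nf_x,(nf_x)^D\}.$$

For $nf_x\ge2D$ this follows from $\lfloor y\rfloor\ge y-1$. For $nf_x<2D$ it follows from $\Pr[n_x=D]\ge(nf_x/D)^D4^{-2D}$. The strata with $f_x\ge1/(2d)$ have total probability at least $1/2$, so $\mathbb EB\ge cN$.

Deleting one unit lowers $B$ by at most one, and at most $DB$ units have this effect. The Efron–Stein inequality gives $\operatorname{Var}B\le D\,\mathbb EB$, and Chebyshev's inequality gives (10).

**Combining the blocks.** Condition on values of $X_1,\dots,X_n$ for which $B\ge cN/\lambda$, and put $\tau=\sum_b\mathbb ET_b$. By (6) and (7),

$$\tau\ge\frac{c}{\lambda\rho},\qquad \mathbb E\Big(\sum_bS_b\Big)^2\le C\Big(\frac{u^2\tau^2}{s^2}+\frac\tau s\Big).$$

Since $0\le T_b\le k+1$, the Chernoff bound gives $\Pr[\sum_bT_b<\tau/2]\le e^{-\tau/(8k+8)}\le C/\tau^2$. Off this event, $\hat\theta-\theta=\sum_bS_b/\sum_bT_b$. The conditional mean squared error is thus at most

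$$C\Big(\frac{u^2}{s^2}+\frac1{s\tau}+\frac1{\tau^2}\Big)\le C(\rho+\rho+u^2\rho)\le C\rho.$$

The event in (10) adds at most $C/N\le C\rho$. ∎

## B Proof of Proposition 2

### B.1 Reduction to one stratum

Take $X$ uniform and $Y$ binary. A stratum law is a vector $p$ indexed by $o=(a,z,m,y)$. Let $\mathbb A$ be the affine space of such real vectors that sum to one. For $\mathcal P_{\nu\pi}$, require in addition that their $A$-margin be uniform. Write $\vartheta(p)$ for the value of $\theta(x)$ under $p$, and set $\theta_0=\frac12\sum c_{am}$. Fix a reference cell $\kappa^*=(a^*,1,m^*)$.

A *pair at distance $t$* consists of two finitely supported priors $\Pi_0,\Pi_t$ on probability vectors in $\mathbb A$ that satisfy assumptions 1 and 3. We require $\vartheta=\theta_0$ on the support of $\Pi_0$ and $\vartheta=\theta_0+t$ on the support of $\Pi_t$. Drawing the $d$ stratum laws independently from either prior always produces a law in the submodel.

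Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and let $H_r^2$ be this distance between $\int p^{\otimes r}d\Pi_0$ and $\int p^{\otimes r}d\Pi_t$. Given $X_1,\dots,X_n$, the strata are independent under either mixture. The squared Hellinger distance between the two laws of the full sample is therefore at most $d\,\mathbb EH_r^2$, where $r\sim\mathrm{Bin}(n,1/d)$. Le Cam's testing inequality yields

$$d\,\mathbb EH_r^2\le1/4\quad\Longrightarrow\quad\mathcal R\ge t^2/16.\tag{11}$$

We use two elementary bounds. Revealing the mixture component gives

$$H^2\Big(\sum_i\alpha_iP_i,\sum_i\alpha_i'P_i'\Big)\le2\sum_i\big(\sqrt{\alpha_i}-\sqrt{\alpha_i'}\big)^2+2\max_iH^2(P_i,P_i').\tag{12}$$

For each integer $j\ge1$,

$$d\,\mathbb E[r^j\,\mathbb I(r\ge D)]\le C_j\,N\max(1,n/d)^{j-1}.\tag{13}$$

For $d\le n$, (13) is the usual binomial moment bound, and it holds without the indicator. For $d>n$, it follows from $\Pr[r=i]\le(n/d)^i/i!$.

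### B.2 Strata without rare levels

Let $\mathcal F$ be the space of polynomials on $\mathbb A$ of degree less than $D$, with a fixed norm.

**Lemma 1.** *For every $C_0$ there are $t_0,C>0$ with the following property. Suppose $0<t\le t_0$, and $\Lambda$ is a linear functional on $\mathcal F$ with $\Lambda(1)=0$ and $\|\Lambda\|\le C_0t$. Then there is a pair at distance $t$ such that*

$$\int F\,d(\Pi_t-\Pi_0)=\Lambda(F)\ \text{ for all }F\in\mathcal F,\qquad H_r^2\le Crt^2\ \text{ for all }r\ge1.$$

*Proof.* Use the coordinates $q_{azm}=\sum_yp(a,z,m,y)$ and $v_{azm}=p(a,z,m,1)$. The $v$'s are unconstrained on $\mathbb A$. Put $q_{az}=\sum_mq_{azm}$ and $q_a=\sum_zq_{az}$. Then

$$\vartheta=\sum_\kappa c_{am}\frac{q_{az}\,v_\kappa}{q_a\,q_\kappa}.$$

Multiplying $\vartheta-\theta_0$ by the $I$ relevant $q_a$ and by all $JL$ cell probabilities $q_\kappa$ gives a polynomial

$$G=G_0(q)+\sum_\kappa G_\kappa(q)\,v_\kappa,\qquad G_\kappa=c_{am}\,q_{az}\prod_{a'\ne a}q_{a'}\prod_{\kappa'\ne\kappa}q_{\kappa'}.$$

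In $\mathcal P_{\nu\pi}$ the $q_a$ are constants. In both submodels, each $G_\kappa$ is a product of $D-1$ nonconstant affine forms, and $\deg G_0\le D$. Hence $\deg G=D$.

The nonconstant forms $q_a$, $q_{az}$, $q_\kappa$ are pairwise nonproportional on $\mathbb A$, and none divides every $G_\kappa$. Indeed, $q_\kappa$ is absent from $G_\kappa$, $q_a$ is absent from the coefficients with treatment $a$, and $q_{az}$ is absent from those with another level of $Z$. Since $G$ is affine in $v$, any factorization of $G$ has a factor that is free of $v$ and divides every $G_\kappa$. Thus $G$ is irreducible.

The uniform law has $\vartheta=\theta_0$. Choose a small neighborhood of it in $\mathbb A$ on which all entries are bounded away from zero, assumption 1 holds, and $p(z\mid a)\ge1/(2L)$. Let $\mathcal V$ be the part of this neighborhood where $G=0$. Since $G_{\kappa^*}\ne0$ there, $\mathcal V$ is the graph of $v_{\kappa^*}$ over an open set of the other coordinates.

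Suppose $F\in\mathcal F$ vanishes on $\mathcal V$. Division in the variable $v_{\kappa^*}$ gives $G_{\kappa^*}^{\,j}F=QG+F'$ for some $j$, where $F'$ is free of $v_{\kappa^*}$. The polynomial $F'$ vanishes on an open set, so $F'=0$. Irreducibility then implies that $G$ divides $F$. As $\deg F<D$, we conclude that $F=0$.

Consequently there are $p_1,\dots,p_E\in\mathcal V$ whose evaluation functionals form a basis of the dual of $\mathcal F$. Let $\Pi_0$ be uniform on these points. Obtain $p_{i,t}$ from $p_i$ by changing $v_{\kappa^*}$ so that $\vartheta$ rises by $t$; this change is $O(t)$. For small $t$, the evaluations at the $p_{i,t}$ still form a basis, with uniformly bounded dual basis. The equations

$$\sum_i\alpha_iF(p_{i,t})=\frac1E\sum_iF(p_i)+\Lambda(F),\qquad F\in\mathcal F,$$

therefore have a solution with $\alpha_i=1/E+O(t)$. These weights are positive for small $t$, and taking $F=1$ shows that they sum to one. They define $\Pi_t$. The bound on $H_r^2$ follows from (12). ∎

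To prove part 1 of Proposition 2, take $\Lambda=0$. The probability of any sequence of $r<D$ observations belongs to $\mathcal F$, so $H_r=0$ for $r<D$. By (13), $d\,\mathbb EH_r^2\le CNt^2$. Now apply (11) with $t$ a small multiple of $\min(1,N^{-1/2})$.

### B.3 Strata with rare levels

In the rest of this appendix, constants may also depend on a fixed integer $K\ge D$.

**Lemma 2.** *There are $c,C>0$ such that, whenever $\zeta\le h\le1/(2L)$ and $0<t\le ch$, there is a pair at distance $t$ with the following properties.*

1. *Under every law in either support, $A$ is uniform, $Z$ is independent of $A$, and $\Pr[Z=z]=h$ for $z\ge2$.*
2. *$|\int F\,d(\Pi_t-\Pi_0)|\le Cth^k$ for every monomial $F$ of degree at most $K$ in the entries of $p$.*
3. *$H_r^2\le Ct^2\{r(rh)^k+r^2(rh)^{K-1}\}$ for all $r\ge1$.*

*Proof.* **The family of laws.** Fix the law of $(A,Z)$ as in property 1. Let $M$ be uniform when $Z=1$. For $z\ge2$, let $\Pr[M=m\mid a,z]=\xi_{azm}$, where $\xi$ ranges over the affine space $\Xi$ defined by $\sum_m\xi_{azm}=1$.

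Give each of the $k$ cells with $z\ge2$ the outcome mean $\frac12+w_\kappa$. Give the reference cell the mean

$$\frac12+\frac{t-h\sum_{\kappa:\,z\ge2}c_{am}w_\kappa}{c_{a^*m^*}\{1-(L-1)h\}},\tag{14}$$

and set all other outcome means to $\frac12$.

For $g=(\xi,w)$, call the resulting vector $p_{g,t}$. It belongs to $\mathbb A$ for all real $g$, although its entries may be negative. When its entries are positive, $\vartheta(p_{g,t})=\theta_0+t$. For a polynomial $F$ on $\mathbb A$ of degree at most $K$, the function $F_t(g)=F(p_{g,t})$ is a polynomial in $g$ of degree at most $2K$.

Choose a finite set $\Gamma$, close to the point where $\xi$ is uniform and $w=0$, on which polynomials of degree at most $2K$ can be interpolated. Thus there are polynomials $\chi_g$ such that $f=\sum_{g\in\Gamma}f(g)\chi_g$ for every such $f$. We choose $\Gamma$ independently of $h$ and $t$, and so that for $g\in\Gamma$ all mediator probabilities exceed $\epsilon$ and all outcome means lie in $[\frac14,\frac34]$. Let $\Pi_0$ be uniform on the laws $p_{g,0}$, $g\in\Gamma$.

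**The second prior.** The equations $\xi_\kappa=0$, one for each rare cell, define $k$ distinct hyperplanes in $\Xi$. A polynomial of degree less than $k$ that vanishes on all of them is zero. On polynomials of degree less than $k$, evaluation at any $\xi$ is therefore a finite linear combination of evaluations at points of these hyperplanes.

Apply this to each $g\in\Gamma$, keeping its $w$ fixed. We obtain finitely many points $g_i$ and coefficients $b_i$, independent of $h$ and $t$, such that each $g_i$ has $\xi_{\kappa_i}=0$ for some rare cell $\kappa_i$, and

$$\mathcal Lf:=\frac1{|\Gamma|}\sum_{g\in\Gamma}f(g)-\sum_ib_if(g_i)=0\quad\text{whenever }\deg_\xi f<k.\tag{15}$$

Obtain $g_i^t$ from $g_i$ by adding $t/(hc_{am})$ to $w_{\kappa_i}$, where $\kappa_i=(a,z,m)$. This cancels $t$ in (14). It otherwise changes only the mean of a cell of mass zero. Hence

$$p_{g_i^t,\,t}=p_{g_i,\,0}.\tag{16}$$

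Define

$$\alpha_g=\frac1{|\Gamma|}+\sum_ib_i\{\chi_g(g_i^t)-\chi_g(g_i)\},\qquad g\in\Gamma.$$

These weights sum to one because $\sum_g\chi_g=1$. They equal $1/|\Gamma|+O(t/h)$, so they are positive when $t\le ch$. Let $\Pi_t$ give weight $\alpha_g$ to $p_{g,t}$. For $\deg F\le K$, interpolation and (16) give

$$\int F\,d\Pi_t=\frac1{|\Gamma|}\sum_gF_t(g)+\sum_ib_i\{F_0(g_i)-F_t(g_i)\}.$$

Therefore

$$\int F\,d(\Pi_t-\Pi_0)=\mathcal L(F_t-F_0).\tag{17}$$

Suppose $F$ is a monomial in which $e$ factors have $z\ge2$. Its degree in $\xi$ is at most $e$, so (17) is zero if $e<k$. Each of these $e$ factors is $O(h)$ and free of $t$. The remaining factors are bounded and change by $O(t)$. Thus (17) is $O(th^e)$ if $e\ge k$, which proves property 2.

**The Hellinger distance.** The sequence $Z_1,\dots,Z_r$ has the same law under every $p_{g,t}$. Given this sequence, (12) bounds the squared Hellinger distance between the two mixtures by

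$$C(t^2/h^2+rt^2).\tag{18}$$

If $rh>1$, this is at most $Cr^2t^2$, which proves property 3 in that case.

Now suppose $rh\le1$. The event that more than $K$ units have $Z\ge2$ has probability at most $(Lrh)^{K+1}$. By (18), its contribution to $H_r^2$ is at most $Ct^2r^2(rh)^{K-1}$.

For the complementary event, let $p^\circ$ be the law with uniform $\xi$, $w=0$, and $t=0$. Put $\Delta_{g,t}=p_{g,t}/p^\circ-1$. At all points of $\Gamma$ and at all $g_i$, the following hold.

- For $z\ge2$, $\Delta_{g,t}(o)$ is bounded, affine in $\xi$, and free of $t$.
- For $z=1$, it is $O(h)$ and free of $\xi$, and it differs from $\Delta_{g,0}(o)$ by $O(t)$.

Write $\|\cdot\|$ for the $L^2$ norm under $p^\circ$ or its products. Then $\|\Delta_{g,t}\|^2\le Ch$ and $\|\Delta_{g,t}-\Delta_{g,0}\|\le Ct$.

Let $Q_0$ and $Q_t$ be the densities of the two mixtures with respect to $(p^\circ)^{\otimes r}$. When at most $K$ units have $Z\ge2$, we have $Q_0\ge c^Ke^{-Crh}\ge c'$. This event therefore contributes at most $C\|Q_t-Q_0\|^2$ to $H_r^2$. Each $\Delta_{g,t}$ has mean zero under $p^\circ$, so expanding $\prod_{i\le r}\{1+\Delta_{g,t}(o_i)\}$ gives orthogonal terms:

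$$\|Q_t-Q_0\|^2=\sum_{j=1}^r\binom rj\|\eta_j\|^2,\qquad \eta_j=\sum_g\alpha_g\Delta_{g,t}^{\otimes j}-\frac1{|\Gamma|}\sum_g\Delta_{g,0}^{\otimes j}.\tag{19}$$

For $j\le K$, apply (17) to $\eta_j(o_1,\dots,o_j)$, and let $e$ of the $o_i$ have $z\ge2$. The value is zero if $e<k$, by (15). It is also zero if $e=j$, because then no factor depends on $t$. Otherwise it is $O(th^{j-e-1})$. Sequences with a given $e$ have total probability $O(h^e)$. Hence $\eta_j=0$ for $j\le k$, and

$$\|\eta_j\|^2\le Ct^2\sum_{e=k}^{j-1}h^{e}h^{2(j-e-1)}\le Ct^2h^{j-1},\qquad k<j\le K.$$

For $j>K$, the bound on the weights and a telescoping sum give

$$\|\eta_j\|\le C\frac th(Ch)^{j/2}+Cjt(Ch)^{(j-1)/2}.$$

Thus $\|\eta_j\|^2\le t^2C_1^{\,j}h^{j-2}$ for a constant $C_1$. Substituting both bounds into (19), and using $\binom rj\le r^j/j!$ and $rh\le1$, proves property 3. ∎

### B.4 Combining the two constructions

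Let $(\Pi_0',\Pi_t')$ be the pair from Lemma 2. By property 2, the functional

$$\Lambda(F)=-\frac{1-h^k}{h^k}\int F\,d(\Pi_t'-\Pi_0')$$

has norm $O(t)$ on $\mathcal F$, and $\Lambda(1)=0$. Let $(\Pi_0'',\Pi_t'')$ be the pair that Lemma 1 supplies for this $\Lambda$. Set

$$\Pi_0=(1-h^k)\Pi_0'+h^k\Pi_0'',\qquad \Pi_t=(1-h^k)\Pi_t'+h^k\Pi_t''.$$

These two priors agree on $\mathcal F$, so $H_r=0$ for $r<D$. For larger $r$, use the joint convexity of $H^2$. The second component contributes at most $Ch^krt^2$, and we obtain

$$H_r^2\le C\,\mathbb I(r\ge D)\,t^2h^k\{r^{k+1}+r^{K+1}h^{K-k-1}\}.\tag{20}$$

If $\sigma=1$, part 2 of Proposition 2 follows from part 1. Suppose instead that $\sigma<1$ and $\sigma\le\lambda^{-\delta}$. Then $N>1$, $d>\sqrt n$, and $\lambda=\max(1,n/d)$. Choose $K\ge\max(D,k+1+1/\delta)$, and put

$$h=\max\{\zeta,\ \sigma/(2L\lambda)\},\qquad t=c_0\sqrt\rho.$$

We have $h\le1/(2L)$ and $\lambda h\le\sigma$. By (6), $\sqrt\rho=u/\lambda\le\sigma/\lambda\le2Lh$. Both lemmas therefore apply when $c_0$ is small. Combining (13) and (20),

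$$d\,\mathbb EH_r^2\le CNt^2(\lambda h)^k\{1+\lambda(\lambda h)^{K-k-1}\}\le2CNt^2\sigma^k=2Cc_0^2.$$

For small $c_0$, (11) gives $\mathcal R\ge c_0^2\rho/16$.

When $d\le n$, (13) holds without the indicator, so the same calculation applies to the pair from Lemma 2 alone. All laws in that pair share one distribution of $(X,A,Z)$, as claimed in Section 4. ∎

## C Proofs of Propositions 3 and 4

**Proposition 3.** For $r<D$, apply Lemma 1 with $\Lambda=0$ and $t=t_0$. The two priors have different values of $\theta$, and $H_r=0$.

For $r\ge D$, set $N=d$ and $\lambda=1$ in the definitions of $\sigma$ and $\rho$. Then $\sigma=\max\{\zeta,d^{-1/(k+2)}\}$ and $\rho=1/(d\sigma^k)$. Taking one block of $D$ units from each stratum gives $s=1$ and $B=d$, and Appendix A gives the upper bound $C\rho$.

For the lower bound, take $K=D$, $h=\max\{\zeta,\sigma/(2L)\}$, and $t=c_0\sqrt\rho$ in (20). Since $r$ is fixed, $dH_r^2\le Cdt^2h^k\le Cc_0^2$. The testing inequality behind (11) completes the proof. ∎

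**Proposition 4.** The laws in Appendix B have uniform $X$ and constant $\theta(x)$. They belong to the new model, so the lower bounds persist.

For the upper bound, note that $\|\beta\|\le C$, because $\theta(x)$ is bounded and $\gamma\|\beta\|^2\le\mathbb E[\theta(X)^2]$. Partition $[-1,1]^\ell$ into $E$ cubes of diameter at most a small constant $\varepsilon_0$. Let $n_i$ count the units with $\phi(X)$ in cube $i$, and retain the cubes with $n_i\ge\varepsilon_0n/E$. Given the cube memberships, the units in each cube are i.i.d.

In each retained cube, compute (5) with sample size $n_i$, and call the result $\hat\theta_i$. Let $\bar\phi_i$ be the average of $\phi(x)$ over its blocks, with weights $T_b$. If the total weight is zero, let $\bar\phi_i$ be the center of the cube. When the total weight is positive,

$$\hat\theta_i-\beta^\top\bar\phi_i=\sum_bS_b\Big/\sum_bT_b.$$

The bounds in (7) were proved with each $S_b$ centered at its own $\theta(x)$. Moreover, replacing $n$ by $n_i$ changes $\rho$ by at most a constant factor. Appendix A thus bounds the conditional second moment of $\hat\theta_i-\beta^\top\bar\phi_i$ by $C\rho$.

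The matrix $\hat\Sigma=\sum_i(n_i/n)\bar\phi_i\bar\phi_i^\top$, summed over retained cubes, is within $C_\ell\,\varepsilon_0$ of $\mathbb P_n[\phi\phi^\top]$. For small $\varepsilon_0$, Chebyshev's inequality shows that its smallest eigenvalue is at least $\gamma/2$, except with probability $C/n$. When this eigenvalue bound holds, put

$$\hat\beta=\hat\Sigma^{-1}\sum_i(n_i/n)\,\bar\phi_i\,\hat\theta_i,$$

and otherwise put $\hat\beta=0$. Then $\mathbb E\|\hat\beta-\beta\|^2\le C(\rho+1/n)\le C\rho$. Hence $\hat\beta^\top\mathbb P_n[\phi(X)]$ estimates $\theta$ with mean squared error at most $C\rho$. ∎
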